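\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\om}{\Omega}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\avg}{\operatorname{avg}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Sharp consistency estimates for regularized sparse PDE optimal control problems with nonconvex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elliptic optimal control problems with an $L^q$ cost, $0<q<1$. Merino proved that a Huber type regularization with parameter $\gamma$ is consistent when the controls are confined to a compact set, which depends on a fixed smoothing parameter $\eps$. We determine how far these regularized problems are from the problem posed in $L^2$. For arbitrary data, their optimal value is $V-c_1/\gamma+O(\gamma^{-2}+\eps^{2/5})$, where $V$ is the infimum over $L^2$. For smooth coefficients and targets in $H^s$, $s\le2$, the exponent of $\eps$ becomes $(4+2s)/(10+3s)$, and it is optimal for every $s$. For $s=2$ we obtain the expansion $V-c_1/\gamma+c_2\sqrt\eps+o(1/\gamma+\sqrt\eps)$ and identify both constants. The constant $c_2$ vanishes exactly when the original problem has a solution, which is also exactly when the regularized controls converge strongly. No assumption is made on the level sets of the adjoint state.
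\end{abstract}

\section{Introduction}

Optimal controls with small support can be obtained by penalizing the $L^1$--norm \cite{stadler}. Ito and Kunisch \cite{itoku} considered instead the functionals $\int|u|^q$ with $q\in[0,1)$, which also make the control jump at the boundary of its support. These functionals are not weakly lower semicontinuous in $L^2$, and existence of solutions is usually enforced by compactness. This is done with a gradient penalization in \cite{itoku} and with a bound on the total variation in \cite{mernen}.

Merino \cite{merino} introduced a Huber type regularization of the $L^q$ term which leads to a difference of convex functions. His consistency theorem \cite[Theorem 5]{merino} states that, as the parameter $\gamma$ tends to infinity, a subsequence of regularized solutions converges strongly to a minimizer, and the optimal values converge. It assumes that the controls have the form $u=(I-\eps\Delta)^{-1}v$ with $\norm{v}_{L^2}\le M$, where $\eps$ and $M$ are fixed. The limit is therefore a minimizer in this compact set only. The theorem gives no rate, and it does not compare the limit with the problem posed in $L^2$.

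The problem in $L^2$ has been studied mainly for $q=0$. Wachsmuth \cite[Section 4.5]{wachs} gave an example without solutions. Casas and Wachsmuth \cite{caswachs} showed that a solution of the convexified problem solves the original one if a certain level set of the adjoint state has measure zero; see also \cite{itoku}. Stationarity conditions for $q\in[0,1)$ are derived in \cite{natwachs}. The finite element estimates of \cite{mernen} concern a fixed $\gamma$ and assume regularity of the boundary of the support. We are not aware of estimates for the error caused by the compactness constraint.

In this paper we let $\gamma\to\infty$ and $\eps\to0$ independently, and we obtain the optimal order of the error. For targets in $H^2$ we also obtain its exact leading terms. When the original problem has no solution, the regularized controls oscillate on the length scale $\eps^{1/8}$, with transition layers of width $\eps^{5/8}$. The cost of these oscillations is the term $c_2\sqrt\eps$.

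Several of our tools come from the theory of microstructure. Lower bounds by blow--up at an intermediate scale go back to Alberti and M\"uller \cite{albmul}. Our cell problem is an $H^{-2}$ analogue of the $H^{-1}$ problem of Alberti, Choksi and Otto \cite{aco}. The second order transition energy is that of Fonseca and Mantegazza \cite{fonman}. For the upper bounds we round a relaxed control cell by cell, as in sum--up rounding \cite{manns}, but we preserve all moments up to degree three, using the classical extremal argument for the Markov moment problem \cite{krein}. This is what allows us to treat relaxed controls that are only measurable.

The problem and the main results are stated below. Section 2 compares the regularized cost with the convexified one. In Section 3 we prove the convergence rates and their optimality. Section 4 contains the exact expansion, and ends with its counterpart for the gradient penalization.

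\subsection{Setting of the problem}

Let $\om\subset\reals^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, and let
\[
Ay=-\operatorname{div}(a(x)\nabla y)+c_0y .
\]
The matrix $a$ is symmetric, uniformly positive definite and Lipschitz continuous, and $0\le c_0\in L^\infty(\om)$. We write $\norm{\cdot}$ for the $L^2$--norm and $S$ for the solution operator of $A$ with homogeneous Dirichlet conditions. Given $f,y_d\in L^2(\om)$, $\alpha,\beta>0$ and $q=1/p\in(0,1)$, we consider
\begin{equation}\tag{$P$}\label{P}
\min_{u\in L^2(\om)}J(u):=\frac12\norm{S(u+f)-y_d}^2+\int_\om g(u)\,dx,\qquad g(t)=\frac\alpha2t^2+\beta|t|^q .
\end{equation}
The regularized cost $J_\gamma$ of \cite{merino} is obtained by replacing $g$ with
\[
g_\gamma(t)=\frac\alpha2t^2+\beta h_{p,\gamma}(t)^q,\qquad
h_{p,\gamma}(t)^q=\begin{cases}q^q\gamma^{1-q}|t|,&|t|\le1/\gamma,\\ \big(|t|-\frac{1-q}\gamma\big)^q,&|t|>1/\gamma.\end{cases}
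\]
We allow $\gamma=\infty$, with $g_\infty=g$. The problem treated in \cite[Theorems 2 and 5]{merino} is
\begin{equation}\tag{$P_{\gamma,\eps}$}\label{Pge}
V_{\gamma,\eps}:=\min_{u\in U_\eps}J_\gamma(u),\qquad U_\eps=\{u\in H_0^1(\om):\norm{u-\eps\Delta u}\le M\}.
\end{equation}
It has solutions because $U_\eps$ is compact in $L^2(\om)$. We denote any of them by $u_{\gamma,\eps}$, and its state by $y_{\gamma,\eps}$.

The quotient $g(t)/t$ has a unique minimizer $\tau$ in $(0,\infty)$, with minimum value $\lambda$:
\[
\tau=\Big(\frac{2\beta(1-q)}\alpha\Big)^{\frac1{2-q}},\qquad \lambda=\frac{g(\tau)}\tau=g'(\tau).
\]
The convex envelope $\hat g$ of $g$ equals $\lambda|t|$ for $|t|\le\tau$, and $g(t)$ otherwise. Replacing $g$ by $\hat g$ in \eqref{P} gives a coercive problem, which is strictly convex because $S$ is injective. Let $\bar u$ be its solution, $\bar y$ the state and $V$ the optimal value. We set
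\[
\rho=\min\Big\{1,\frac{|\bar u|}\tau\Big\},\quad
M_0^2=\int_\om|\bar u|\max\{|\bar u|,\tau\},\quad
c_1=\beta q(1-q)\int_\om|\bar u|\max\{|\bar u|,\tau\}^{q-2}.
\]
\emph{We assume throughout that $M>M_0$.} Since $\frac\alpha2M_0^2\le V\le J(0)$, it suffices that $\alpha M^2>\norm{Sf-y_d}^2$.

For $0<s\le2$ we say that $(H_s)$ holds if $a$ and $c_0$ are $C^\infty$ in $\om$ and $y_d\in H^s_{loc}(\om)$. Condition $(H_0)$ means no additional assumption. Let
\[
\kappa(s)=\frac{4+2s}{10+3s},\qquad\text{so that }\kappa(0)=\frac25,\quad\kappa(2)=\frac12 .
\]

\begin{theorem}\label{t:rate}
Assume $(H_s)$ for some $s\in[0,2]$. Then $\inf_{L^2(\om)}J=V$, and there are $C,\gamma_0,\eps_0>0$ such that
\begin{equation}\label{eq:rate}
\Big|V_{\gamma,\eps}-V+\frac{c_1}\gamma\Big|+\norm{y_{\gamma,\eps}-\bar y}^2\le C\big(\gamma^{-2}+\eps^{\kappa(s)}\big)
\end{equation}
for all $\gamma\ge\gamma_0$ and $\eps\le\eps_0$. As $(\gamma,\eps)\to(\infty,0)$, we have $u_{\gamma,\eps}\rightharpoonup\bar u$ in $L^2(\om)$ and
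\begin{equation}\label{eq:defect}
\norm{u_{\gamma,\eps}-\bar u}^2\to\tau^2\int_\om\rho(1-\rho)\,dx .
\end{equation}
This limit is zero if and only if \eqref{P} has a solution. In that case $\bar u$ is its only solution.
\end{theorem}

\begin{theorem}\label{t:opt}
Let $a$ and $c_0$ be smooth and $0\le s<2$. There is a target satisfying $(H_s)$ for which \eqref{P} has a solution and, for large $\gamma$ and small $\eps$,
\[
V_{\gamma,\eps}-V+\frac{c_1}\gamma\ge c\,\eps^{\kappa(s)}|\log\eps|^{-12}-C\gamma^{-2},\qquad c>0 .
\]
\end{theorem}

For $s=2$ we need two more quantities. The function $W(t)=g(t)-\lambda t$ is nonnegative and vanishes only at $0$ and $\tau$. A \emph{profile} is a function $z\in H^2_{loc}(\reals)$ equal to $0$ near $-\infty$ and to $\tau$ near $+\infty$. Let
\[
m=\inf\Big\{\int_\reals W(z)+|z''|^2:\ z\text{ is a profile}\Big\}.
\]
For a constant positive definite matrix $a$, a number $r\in[0,1]$ and $Q_L=(0,L)^n$, let
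\begin{equation}\label{eq:cell}
e_L(a,r)=\frac1{L^n}\min\Big\{\Per(\chi;Q_L)+\frac12\int_{Q_L}Y^2:\ -\operatorname{div}(a\nabla Y)=\chi-r\text{ in }Q_L\Big\}.
\end{equation}
Here $\chi\in BV(Q_L;\{0,1\})$ and $Y\in L^2(Q_L)$, and no boundary condition is imposed. Finally, put $e=\sup_{j\ge0}e_{2^j}$ and
\[
K=\int_\om e(a(x),\rho(x))\,dx,\qquad
c_2=\frac{4m\sqrt\tau\,(K/5)^{5/4}}{(M^2-M_0^2)^{1/4}} .
\]

\begin{theorem}\label{t:exact}
The constant $c_2$ is finite, and it is zero if and only if \eqref{P} has a solution. Let $\eps\to0$ and $\gamma^4\eps\to\infty$. For arbitrary data,
\[
\liminf\ \eps^{-1/2}\big(V_{\gamma,\eps}-V+c_1/\gamma\big)\ge c_2 .
\]
If $(H_2)$ holds, then
\[
\eps^{-1/2}\big(V_{\gamma,\eps}-V+c_1/\gamma\big)\to c_2,\qquad
\eps^{-1/2}\norm{y_{\gamma,\eps}-\bar y}^2\to c_2/2 .
\]
Moreover, under $(H_2)$ and without any relation between $\gamma\to\infty$ and $\eps\to0$,
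\begin{equation}\label{eq:expansion}
V_{\gamma,\eps}=V-\frac{c_1}\gamma+c_2\sqrt\eps+o\Big(\frac1\gamma+\sqrt\eps\Big).
\end{equation}
\end{theorem}

Theorems \ref{t:rate} and \ref{t:opt} are proved in Section \ref{s:rates}, and Theorem \ref{t:exact} in Section \ref{s:exact}.

\begin{remark}
The case $c_2>0$ does occur. Take $\phi\in C_c^\infty(\om)$ with $0\le\phi\le\lambda$ and $\phi=\lambda$ on a ball. Take a smooth $u\ne0$ supported in this ball with $0\le u<\tau$, and set $y_d=S(u+f)+A\phi$. The optimality condition \eqref{eq:opt} below gives $\bar u=u$, so \eqref{P} has no solution. Thus the existence statement \cite[Theorem 1]{merino} fails if the controls range over all of $L^2(\om)$. For smooth coefficients this target satisfies $(H_2)$, so the exponent $\kappa(2)$ is optimal as well.
\end{remark}

\section{The Convexified and the Regularized Problems}

From now on $c$ and $C$ denote positive constants which may depend on the data, but not on $\gamma$ or $\eps$. The mean value over a set $Q$ is written $\avg_Q$.

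\subsection{The convexified problem}

The operator $S$ is self--adjoint, and it is bounded from $L^2(\om)$ into $C(\bar\om)$ and into $H^2_{loc}(\om)$ \cite[Chapter 8]{gt}. By duality, $\norm{Sw}\le C\norm{w}_{L^1}$. The control $\bar u$ is characterized by
\begin{equation}\label{eq:opt}
\phi\in\partial\hat g(\bar u)\quad\text{a.e. in }\om,\qquad\text{where }\phi=S(y_d-\bar y).
\end{equation}
Under $(H_s)$, interior regularity gives $\phi\in H^{2+s}_{loc}(\om)$. By \eqref{eq:opt}, $\rho=0$ where $|\phi|<\lambda$, and $\rho=1$ where $|\phi|>\lambda$. Intermediate values occur only in the compact set $\Sigma=\{|\phi|=\lambda\}\subset\om$.

On $[\tau,\infty)$ we have $g''\ge\alpha(1-q/2)$. Hence the increasing branch of $(g')^{-1}$ is smooth and positive in a neighborhood of $[\lambda,\infty)$. Multiplying it by an exponentially flat cutoff, we obtain an odd function $\mathfrak b$ which equals $(g')^{-1}$ on $[\lambda,\infty)$, vanishes near $0$, and is such that $\mathfrak b$ and $|\mathfrak b|^q$ are smooth. Set
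\[
b=\mathfrak b(\phi),\qquad\psi=g(b)-\phi b .
\]
These are smooth functions of the bounded function $\phi$, and they have compact support in $\om$. Therefore $b,\psi\in H^{2+s}(\reals^n)$. On $\Sigma$ we have $|b|=\tau$ and $\psi=0$. Furthermore, $\bar u=\rho b$, and the convex conjugate of $\hat g$ satisfies $\hat g^*(\phi)=-\rho\psi\ge0$.

Expanding the tracking term at $\bar u$, we get
\begin{equation}\label{eq:E}
E(u):=J(u)-V=\frac12\norm{S(u-\bar u)}^2+\int_\om H(x,u)\,dx,
\end{equation}
where $H(x,t)=g(t)-\phi(x)t+\hat g^*(\phi(x))\ge0$. In particular, if $\chi$ takes values in $\{0,1\}$, then
\begin{equation}\label{eq:Echi}
E(b\chi)=\frac12\norm{S(b(\chi-\rho))}^2+\int_\om\psi(\chi-\rho)\,dx .
\end{equation}

\subsection{Effect of the Huber type regularization}

Let $\tilde g_\gamma=g_\gamma$ on $[-\tau/2,\tau/2]$ and $\tilde g_\gamma=g$ elsewhere. Notice that $0\le g-\tilde g_\gamma\le\beta\gamma^{-q}$. We define
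\[
H_\gamma(x,t)=\tilde g_\gamma(t)-\phi(x)t+\hat g^*(\phi(x)),\qquad
E_\gamma(u)=\frac12\norm{S(u-\bar u)}^2+\int_\om H_\gamma(x,u)\,dx,
\]
so that $E_\gamma\le E_\infty=E$.

\begin{lemma}\label{l:growth}
For large $\gamma$, all $x\in\om$ and all $t\in\reals$, we have $\tilde g_\gamma(t)\ge\hat g(t)$ and
\[
H_\gamma(x,t)\ge c\min\{|t|,|t-b(x)|\}^2 .
\]
\end{lemma}

\begin{proof}
Choose $t_1<\tau/2$ with $\beta t_1^{q-1}>\lambda+1$. The function $h_{p,\gamma}^q$ is concave on $[0,\infty)$ and vanishes at $0$. Hence $g_\gamma(t)\ge(\lambda+1)t$ on $[0,t_1]$ for large $\gamma$. By uniform convergence on $[t_1,\tau/2]$, it follows that $g_\gamma(t)\ge(\lambda+c)t$ on $[0,\tau/2]$. This proves the first claim. As $W''(\tau)>0$ and $W$ grows quadratically, it also gives
\begin{equation}\label{eq:Wg}
\tilde g_\gamma(t)-\lambda t\ge c\min\{t,|t-\tau|\}^2\qquad\text{for }t\ge0 .
\end{equation}
By symmetry we may suppose that $\phi(x)\ge0$. If $t<0$, then $H_\gamma\ge\alpha t^2/2$. Let now $t\ge0$.

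If $\phi<\lambda$, then $H_\gamma=\tilde g_\gamma(t)-\lambda t+(\lambda-\phi)t$. For $t\le\tau/2$ we use \eqref{eq:Wg}. For $t>\tau/2$ we use in addition that $|b-\tau|^2\le C(\lambda-\phi)$.

If $\phi\ge\lambda$ and $t\ge\tau$, then $H_\gamma=g(t)-g(b)-g'(b)(t-b)\ge c(t-b)^2$. If $\phi\ge\lambda$ and $t<\tau$, then
\[
H_\gamma(x,t)\ge\tilde g_\gamma(t)-\lambda t+H_\gamma(x,\tau)\ge c\min\{t,\tau-t\}^2+c(b-\tau)^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:compare}
For large $\gamma$ and all $u\in L^2(\om)$,
\begin{gather}
\big|\norm u^2-M_0^2\big|\le C\big(E_\gamma(u)^{1/2}+E_\gamma(u)\big),\label{eq:norm}\\
E_\gamma(u)-\frac C\gamma E_\gamma(u)^{1/2}-\frac C{\gamma^2}\ \le\ J_\gamma(u)-V+\frac{c_1}\gamma\ \le\ E(u)+\frac C\gamma E(u)^{1/2}.\label{eq:compare}
\end{gather}
\end{lemma}

\begin{proof}
Let $D=\min\{|u|,|u-b|\}$. By Lemma \ref{l:growth}, $\norm D^2\le CE_\gamma(u)$. For a fixed $w\in H^2(\om)$ with compact support we have
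\begin{equation}\label{eq:test}
\Big|\int_\om w(u-\bar u)\Big|=\Big|\int_\om Aw\;S(u-\bar u)\Big|\le CE_\gamma(u)^{1/2}.
\end{equation}
Since $|u^2-bu|\le D(D+|b|)$ and $\int b\bar u=M_0^2$, the choice $w=b$ gives \eqref{eq:norm}.

Next, choose a smooth even function $\omega$ with $0\le\omega(t)\le\beta q(1-q)|t|^{q-1}$, such that $\omega=0$ for $|t|\le\tau/4$ and the upper bound is attained for $|t|\ge\tau/2$. Taylor's formula and the concavity of $t^q$ give
\begin{equation}\label{eq:taylor}
\tilde g_\gamma-\omega/\gamma-C/\gamma^2\le g_\gamma\le g-\omega/\gamma .
\end{equation}
Take $w=\omega(b)/b$, which is a smooth function of $\phi$. The map $t\mapsto\omega(t)-w(x)t$ is uniformly Lipschitz and vanishes at $0$ and at $b(x)$. Hence $|\omega(u)-wu|\le CD$. As $\int w\bar u=c_1$, \eqref{eq:test} yields $|\int\omega(u)-c_1|\le CE_\gamma(u)^{1/2}$. Integrating \eqref{eq:taylor} we obtain \eqref{eq:compare}.
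\end{proof}

In particular, by Young's inequality,
\begin{equation}\label{eq:half}
V_{\gamma,\eps}-V+c_1/\gamma\ge\tfrac12E_\gamma(u_{\gamma,\eps})-C\gamma^{-2}.
\end{equation}
The constraint $u\in U_\eps$ can be written as
\begin{equation}\label{eq:U}
\norm u^2+2\eps\norm{\nabla u}^2+\eps^2\norm{\Delta u}^2\le M^2 .
\end{equation}
For a cutoff function $\zeta$ we have $\norm{D^2(\zeta u)}=\norm{\Delta(\zeta u)}$. Together with \eqref{eq:U}, this shows that for each $\om'\Subset\om$,
\begin{equation}\label{eq:hess}
\eps\norm{D^2u}_{L^2(\om')}\le\eps\norm{\Delta u}+C\sqrt\eps\qquad\text{for all }u\in U_\eps,\ \eps\le1 .
\end{equation}

\begin{remark}
If $V_{\gamma,\eps}\to V$, then \eqref{eq:half} and \eqref{eq:norm} imply $\norm{u_{\gamma,\eps}}\to M_0$. Consistency therefore fails for $M<M_0$.
\end{remark}

\section{Existence and Convergence Rates}\label{s:rates}

\subsection{Rounding of relaxed controls}

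Functions on $\om$ are extended by zero. We call $\xi\in L^2(\reals^n)$ \emph{$h$--balanced} if it vanishes outside a union of disjoint cubes of side at most $h$, and it is orthogonal on each of these cubes to the polynomials of degree at most three.

\begin{lemma}\label{l:balanced}
Under $(H_s)$, every $h$--balanced function satisfies
\[
\norm{S(b\xi)}\le Ch^2\norm\xi,\qquad\Big|\int\psi\,\xi\Big|\le Ch^{2+s}\norm\xi .
\]
\end{lemma}

\begin{proof}
The estimate $|\int\xi w|\le Ch^t\norm\xi\norm w_{H^t(\reals^n)}$ is trivial for $t=0$, and for $t=4$ it follows from the Bramble--Hilbert lemma. By interpolation it holds for $0\le t\le4$. Taking $w=\psi$ gives the second claim. For the first one take $w=bSv$ with $\norm v=1$. Since $H^2$ is an algebra and $b$ has compact support, $\norm w_{H^2}\le C$.
\end{proof}

The next lemma corrects a given characteristic function $\chi_0$ so that it acquires prescribed local moments.

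\begin{lemma}\label{l:round}
Let $r:\om\to[0,1]$ and $\chi_0:\om\to\{0,1\}$ be measurable, and let $0<h\le1$. There are characteristic functions $\chi_1,\chi_2$ with $\Per(\chi_j;\reals^n)\le C/h$ such that
\[
\chi=\chi_2+\chi_0\chi_1(1-\chi_2)
\]
has the following properties: $\chi-r$ is $h$--balanced, and $\norm{\chi-r}^2\le2\norm{r-\chi_0}_{L^1}$. The constant depends only on $\om$.
\end{lemma}

\begin{proof}
Let $Q$ be a cube, $X\subset Q$ measurable, and $0\le\vartheta\le1_X$. We claim that there is a polynomial $\pi\neq0$ of degree at most four such that $1_{X\cap\{\pi>0\}}$ and $\vartheta$ have the same moments up to degree three. Indeed, the set
\[
\Big\{\Big(\big(\textstyle\int x^\nu\vartheta'\big)_{|\nu|\le3},\ \int x_1^4\vartheta'\Big):\ 0\le\vartheta'\le1_X\Big\}
\]
is convex and compact. Among the $\vartheta'$ with the same moments as $\vartheta$, choose one which maximizes the last coordinate. Its image is not an interior point, so it has a supporting hyperplane. This means that $\vartheta'$ maximizes $\int\pi\vartheta''$ over all $0\le\vartheta''\le1_X$, for some polynomial $\pi\ne0$ of degree at most four. As $\pi\ne0$ a.e., we get $\vartheta'=1_{X\cap\{\pi>0\}}$.

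Each line meets $Q\cap\{\pi>0\}$ in at most three intervals. If $Q$ has side $h$, this set therefore has perimeter at most $Ch^{n-1}$.

Now cover $\om$ by at most $Ch^{-n}$ cubes of a grid of side $h$. In each cube apply the claim with $1_X=\chi_0$ and $\vartheta=\chi_0r$, and put $\chi_1=1_{\{\pi>0\}}$ there. Apply it again with $1_X=1-\chi_0\chi_1$ and $\vartheta=(1-\chi_0)r$ to obtain $\chi_2$. Then $\chi=\chi_0\chi_1+(1-\chi_0\chi_1)\chi_2$ has the same moments as $r$ in every cube. Moreover,
\[
\norm{\chi-\chi_0}_{L^1}\le\int\chi_0(1-\chi_1)+(1-\chi_0\chi_1)\chi_2=\int\chi_0(1-r)+(1-\chi_0)r=\norm{r-\chi_0}_{L^1}.
\]
The last assertion follows from the triangle inequality and $|\chi-r|\le1$.
\end{proof}

We shall smooth a characteristic function $\chi$ at scale $d$ in the following way. Let $\chi^d$ be its standard mollification of radius $d$. Fix a smooth $\theta:\reals\to[0,1]$ equal to $0$ below $1/4$ and to $1$ above $3/4$. Set $v=\theta(\chi^d)$ and $N=\{|\chi^d-\chi|\ge1/4\}$. Since $\norm{\chi^d-\chi}_{L^1}\le d\Per(\chi;\reals^n)$, we have
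\begin{equation}\label{eq:smooth}
|N|\le4d\Per(\chi;\reals^n),\quad|D^jv|\le Cd^{-j}1_N\ \ (j=1,2),\quad v=\chi\text{ outside }N .
\end{equation}

\subsection{The upper bound}

\begin{proposition}\label{p:upper}
Under $(H_s)$, for every small $\eps$ there is $u\in U_\eps$ with $E(u)\le C\eps^{\kappa(s)}$.
\end{proposition}

\begin{proof}
Let $\ell=\eps^{2/(10+3s)}$ and $d=\mu\ell^{3+s}$, where $\mu$ is a constant to be chosen. Apply Lemma \ref{l:round} with $r=\rho$, $\chi_0=0$ and $h=\ell$. Then $\chi=\chi_2$ has perimeter at most $C/\ell$. By \eqref{eq:Echi} and Lemma \ref{l:balanced}, $E(b\chi)\le C\ell^{2+s}$.

Let $v$ be as in \eqref{eq:smooth}, and $u=bv$. The bounded controls $u$ and $b\chi$ differ on a set of measure at most $Cd/\ell$. Hence
\[
E(u)\le C(1+\mu)\ell^{2+s}=C(1+\mu)\eps^{\kappa(s)} .
\]
By \eqref{eq:norm}, $\norm u\to M_0$ as $\eps\to0$. By \eqref{eq:smooth} and $b\in H^2\cap L^\infty$,
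\[
\eps\norm{\nabla u}^2\le C\eps\Big(1+\frac1{d\ell}\Big)\to0,\qquad
\eps^2\norm{\Delta u}^2\le C\eps^2\Big(\frac1{d^3\ell}+\frac1{d^2}\Big)=\frac C{\mu^3}+o(1),
\]
with $C$ independent of $\mu$. We fix $\mu$ such that $C\mu^{-3}<M^2-M_0^2$. Then \eqref{eq:U} holds for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
Since $E\ge0$, Proposition \ref{p:upper} shows that $\inf J=V$. Combined with \eqref{eq:compare}, it gives $V_{\gamma,\eps}-V+c_1/\gamma\le C(\gamma^{-2}+\eps^{\kappa(s)})$. By \eqref{eq:half}, the same bound holds for $E_\gamma(u_{\gamma,\eps})$, and \eqref{eq:rate} follows.

The controls are bounded in $L^2(\om)$, their states converge, and $S$ is injective. Hence $u_{\gamma,\eps}\rightharpoonup\bar u$. By \eqref{eq:norm},
\[
\norm{u_{\gamma,\eps}-\bar u}^2\to M_0^2-\norm{\bar u}^2=\int_\om(\rho-\rho^2)b^2,
\]
which is \eqref{eq:defect}.

If $\rho\in\{0,1\}$ a.e., then $E(\bar u)=0$ by \eqref{eq:Echi}, so $\bar u$ solves \eqref{P}. Conversely, a solution $u$ of \eqref{P} satisfies $E(u)=0$. Then $u=\bar u$ by \eqref{eq:E}, and $\bar u\in\{0,b\}$ a.e. by Lemma \ref{l:growth}. Thus $\rho\in\{0,1\}$ a.e.
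\end{proof}

\subsection{Optimality of the exponents}

For $\delta>0$ let $W_\delta=(\min\{W,1/\delta\}-\delta)_+$. We know that $H_\gamma\ge0$ and $H_\gamma(x,t)\ge W(t)-|\phi(x)-\lambda||t|-\beta\gamma^{-q}$. As $W$ grows quadratically, for every $\delta>0$ we obtain
\begin{equation}\label{eq:HW}
H_\gamma(x,\cdot)\ge W_\delta\quad\text{whenever }|\phi(x)-\lambda|+1/\gamma\text{ is small enough.}
\end{equation}
Fix a smooth nondecreasing $T$ with $T=0$ below $\tau/3$ and $T=\tau$ above $2\tau/3$. Define
\[
\mathcal F_{\delta,d}(v;Q)=\int_Q\frac{W_\delta(v)}d+d^3|D^2v|^2 .
\]
The next lemma adapts the lower bound of \cite{fonman}. We include a proof, since our potentials vary and vanish on intervals.

\begin{lemma}\label{l:interface}
Let $Q$ be an open cube.
\begin{enumerate}
\item[(i)] There are $\delta_*,C>0$, independent of $Q$, such that $\int_Q|\nabla T(v)|\le C\mathcal F_{\delta,d}(v;Q)$ for all $v\in H^2(Q)$, provided that $\delta\le\delta_*$ and $d$ does not exceed the side of $Q$. Moreover, $m>0$.
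\item[(ii)] Let $\delta_k,d_k\to0$, and let $\mathcal F_{\delta_k,d_k}(v_k;Q)$ be bounded. Along a subsequence, $v_k\to\tau\chi$ a.e. for some $\chi\in BV(Q;\{0,1\})$, and
\[
m\Per(\chi;Q)\le\liminf_k\mathcal F_{\delta_k,d_k}(v_k;Q).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first a function $z$ on an interval of length one, with energy $\mathcal E=\int W_\delta(z)+|z''|^2$. For every $\eta\in(0,\tau/3)$ there is $\delta_\eta>0$ such that
\begin{equation}\label{eq:quiet}
\delta\le\delta_\eta,\ \ \mathcal E\le\delta_\eta\quad\Longrightarrow\quad\norm z_{C^1}<\eta\ \text{ or }\ \norm{z-\tau}_{C^1}<\eta .
\end{equation}
Indeed, if $\delta$ and $\mathcal E$ tend to zero, then $z$ differs from an affine function by $o(1)$ in $C^1$, and $\operatorname{dist}(z,\{0,\tau\})\to0$ in measure. Along a subsequence these affine functions must converge to $0$ or to $\tau$.

(i) Let $\delta_*=\delta_{\tau/4}$. If $\mathcal E\le\delta_*$, then $T(z)$ is constant. Suppose that $\mathcal E>\delta_*$. Either $z$ is monotone, and the variation of $T(z)$ is at most $\tau$, or $z'$ has a zero, and $|z'|\le\mathcal E^{1/2}$. In all cases the variation of $T(z)$ is at most $C\mathcal E$. Applied to a profile, this gives $m>0$. For the estimate in $Q$, rescale by $d$, cover each segment parallel to an edge by intervals of length $d$ with overlap at most two, and use Fubini's theorem.

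(ii) By (i), a subsequence of $T(v_k)$ converges in $L^1(Q)$ to a $BV$ function. Also $\operatorname{dist}(v_k,\{0,\tau\})\to0$ in measure. This gives the first assertion.

Take a segment on which $v_k\to\tau\chi$ a.e., and a subsequence along which the one--dimensional energies are bounded. Divide the segment into intervals of length $d_k$, and call one of them quiet if its energy is at most $\delta_\eta$. The number of intervals which are not quiet is bounded. By \eqref{eq:quiet}, each quiet interval is associated with one of the wells $0$ and $\tau$. If $\chi$ has essential variation at least $j\in\mathbb N$ on the segment, then for large $k$ the sequence of quiet intervals changes its well at least $j$ times.

Consider the gap between two consecutive quiet intervals with different wells, rescaled by $d_k$. If its energy is less than $m$, its length is at most $m/\delta_\eta$. The rescaled function $z$ is then bounded on the gap independently of $k$, so that $\int W_{\delta_k}(z)\ge\int W(z)-o(1)$ there. We join its ends to the wells by cubic polynomials on unit intervals. Up to reflection this gives a profile, at an additional cost which tends to zero with $\eta$. Letting $k\to\infty$ and then $\eta\to0$, we find that the lower limit of the energies on the segment is at least $jm$.

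Fatou's lemma and the slicing formula for $BV$ functions \cite[Section 3.11]{afp} now give $\liminf\mathcal F_{\delta_k,d_k}(v_k;B)\ge m|D_\nu\chi|(B)$ for every open ball $B\subset Q$ and every unit vector $\nu$. The supremum of $\sum_i|D_{\nu_i}\chi|(B_i)$ over finite families of disjoint balls and unit vectors is $\Per(\chi;Q)$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:opt}]
Take $\zeta\in C_c^\infty(\om)$ with $0\le\zeta\le1$ and $\zeta=1$ on a cube. In this cube choose disjoint cubes $Q^j$ of side $r_j=j^{-2}$, for all large $j$. Let $\zeta_j\in C_c^\infty(Q^j)$ be rescaled copies of a fixed cutoff, equal to one on the concentric cube $\frac12Q^j$. With $\ell_j=2^{-j}$, set
\[
\phi=\lambda\zeta+\sum_j\ell_j^{2+s}\zeta_j(x)\sin(x_1/\ell_j).
\]
By interpolation between $L^2$ and $H^4$, the $j$--th term has $H^{2+s}$--norm at most $Cr_j^{n/2}$. Thus $\phi\in H^{2+s}$. Put $\bar u=\mathfrak b(\phi)1_{\{\phi>\lambda\}}$ and $y_d=S(\bar u+f)+A\phi$. Then \eqref{eq:opt} and $(H_s)$ hold, and $\bar u$ solves \eqref{P}.

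Let $u\in U_\eps$. Choose $j$ with $\ell_j\le\eps^{2/(10+3s)}<2\ell_j$, and write $\ell=\ell_j$, $r=r_j$. Since $\tilde g_\gamma(t)\ge\lambda t$ and $\hat g^*(\phi)\ge\tau(\phi-\lambda)_+$, we have
\[
H_\gamma(x,t)\ge\max\{(\phi-\lambda)(\tau-t),\ (\lambda-\phi)t\}.
\]
The points $x\in\frac14Q^j$ with $\sin(x_1/\ell)\ge1/2$ form a set of measure at least $cr^n$. For such an $x$, let $x'$ be its translate by half a period in the direction $x_1$. Either $T(u(x))-T(u(x'))=\tau$, or
\[
H_\gamma(x,u(x))+H_\gamma(x',u(x'))\ge\tau\ell^{2+s}/6 .
\]
We integrate over $x$, and then apply Lemma \ref{l:interface}(i), \eqref{eq:HW} and \eqref{eq:hess}. For $d\le r$ this gives
\[
cr^n\le\frac{E_\gamma(u)}{\ell^{2+s}}+\ell\int_{Q^j}|\nabla T(u)|
\le\frac{E_\gamma(u)}{\ell^{2+s}}+C\ell\Big(\frac{E_\gamma(u)}d+\frac{d^3}{\eps^2}\Big).
\]
Take $d=r^n\ell^{3+s}$. Then $\ell d^3\eps^{-2}\le r^{3n}$, and this term is absorbed by the left--hand side for small $\eps$. Hence
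\[
E_\gamma(u)\ge cr^{2n}\ell^{2+s}\ge c\,\eps^{\kappa(s)}|\log\eps|^{-12}.
\]
The theorem follows from \eqref{eq:half}.
\end{proof}

\section{The Exact Expansion}\label{s:exact}

\subsection{The cell problem}

By compactness in $BV$ and weak compactness in $L^2$, the minimum in \eqref{eq:cell} is attained and $e_L$ is lower semicontinuous. Restriction to subcubes gives $e_{2L}\ge e_L$. Stripes of period one show that $e(a(x),r)$ is bounded uniformly in $x$ and $r$. Zero energy is possible only if $Y=0$ and $\chi=r$. Therefore
\begin{equation}\label{eq:epos}
e(a,r)=0\quad\Longleftrightarrow\quad r\in\{0,1\}.
\end{equation}
In order to put cells side by side, we need almost optimal configurations with compact support.

\begin{lemma}\label{l:pattern}
Let $a$ be a constant positive definite matrix, $0<r<1$ and $\delta>0$. There are $L>0$, a smooth open set $F\Subset Q_L$ and $Z\in C_c^\infty(Q_L)$ such that $r'=r-\operatorname{div}(a\nabla Z)$ takes values in a compact subset of $(0,1)$, and
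\[
\avg_{Q_L}|r'-1_F|\le\delta,\qquad\frac1{L^n}\Big(\Per F+\frac12\int Z^2\Big)\le e(a,r)+\delta .
\]
\end{lemma}

\begin{proof}
Let $(\chi,Y)$ be optimal in \eqref{eq:cell} for $L=2^j$, and put $t=L^{n/(n+4)}=o(L)$. We have $|\chi-r|\le1$ and $\norm Y\le CL^{n/2}$. At points whose distance to $\partial Q_L$ exceeds $t$, interior estimates give
\[
|Y|+t|\nabla Y|\le C\big(t^{-n/2}\norm Y+t^2\big)\le Ct^2 .
\]
Fix $\zeta\in C_c^\infty(Q_1)$ with $0\le\zeta<1$ and $\int_{Q_1}(1-\zeta)\le\delta/2$. Put $\zeta_L=\zeta(\cdot/L)$ and $Z=\zeta_LY$. Then, uniformly in $Q_L$,
\[
r'=(1-\zeta_L)r+\zeta_L\chi+O(t/L).
\]
For large $L$, the values of $r'$ lie in a compact subinterval of $(0,1)$, and $\avg|r'-\chi|<\delta$. Also $\norm Z\le\norm Y$. These properties persist after a slight mollification of $Z$.

Extending $\chi$ by zero increases its perimeter by at most $2nL^{n-1}=o(L^n)$. We shrink the set $\{\chi=1\}$ slightly towards the center of the cube, and approximate it in measure and in perimeter by a smooth set $F$ \cite[Theorem 3.42]{afp}.
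\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{p:lower}
Let $\eps_k\to0$, $\gamma_k\to\infty$ and $u_k\in U_{\eps_k}$. Suppose that the limits
\[
G=\lim_k\frac{\norm{S(u_k-\bar u)}^2}{2\sqrt{\eps_k}},\qquad I=\lim_k\frac1{\sqrt{\eps_k}}\int_\om H_{\gamma_k}(x,u_k)
\]
are finite. Then $G\,(I/3)^3\ge(c_2/4)^4$.
\end{proposition}

\begin{proof}
Put $R=M^2-M_0^2$, and fix an open set $\om'$ with $\Sigma\subset\om'\Subset\om$. By \eqref{eq:norm}, \eqref{eq:U} and \eqref{eq:hess}, $\limsup\eps_k^2\norm{D^2u_k}^2_{L^2(\om')}\le R$. For constants $\Lambda,\mu>0$ let $\ell=\Lambda\eps_k^{1/8}$, $d=\mu\ell^5$ and
\begin{equation}\label{eq:density}
w_k=\frac{|S(u_k-\bar u)|^2}{2\tau^2\ell^4}+\frac\ell m\Big(\frac{H_{\gamma_k}(\cdot,u_k)}d+d^3|D^2u_k|^2\Big).
\end{equation}
Fix $L$, and let $x\in\Sigma$ be a Lebesgue point of $\bar u$. We claim that
\begin{equation}\label{eq:blow}
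\liminf_k\ \avg_{x+\ell Q_L}w_k\ge e_L(a(x),\rho(x)).
\end{equation}
By symmetry let $\phi(x)=\lambda$. We may pass to a subsequence along which the lower limit is a finite limit. On $Q_L$ define
\[
v_k(\xi)=u_k(x+\ell\xi),\qquad Y_k(\xi)=\tau^{-1}\ell^{-2}S(u_k-\bar u)(x+\ell\xi).
\]
By \eqref{eq:HW} and the continuity of $\phi$, there are $\delta_k\to0$ such that
\[
L^n\avg_{x+\ell Q_L}w_k\ge\frac12\int_{Q_L}Y_k^2+\frac1m\mathcal F_{\delta_k,d/\ell}(v_k;Q_L).
\]
Along a further subsequence, $Y_k\rightharpoonup Y$ in $L^2(Q_L)$ and $v_k\to\tau\chi$ as in Lemma \ref{l:interface}(ii). The $v_k$ are bounded in $L^2(Q_L)$ by Lemma \ref{l:growth}, so they converge in $L^1(Q_L)$.

We test the equation $AS(u_k-\bar u)=u_k-\bar u$ with rescaled functions from $C_c^\infty(Q_L)$ and move both derivatives onto the test function. As $a$ is Lipschitz, we obtain $-\operatorname{div}(a(x)\nabla Y)=\chi-\rho(x)$ in the limit. Thus $(\chi,Y)$ is admissible in \eqref{eq:cell}, and \eqref{eq:blow} follows from Lemma \ref{l:interface}(ii).

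Now integrate \eqref{eq:blow} over $\Sigma$, using the theorems of Fatou and Fubini, and let $L=2^j\to\infty$. Since $e(a,\rho)=0$ outside $\Sigma$, we get
\[
K\le\liminf_k\int_{\om'}w_k\le\frac G{\tau^2\Lambda^4}+3\cdot\frac I{3m\mu\Lambda^4}+\frac{\mu^3\Lambda^{16}R}m .
\]
The right--hand side is a sum of five terms with product $G(I/3)^3R/(\tau^2m^4)$. If $G,I>0$, we choose $\Lambda$ and $\mu$ so that the five terms are equal. This gives $(K/5)^5\le G(I/3)^3R/(\tau^2m^4)$, which is the assertion. If $G$ or $I$ vanishes, we replace it by an arbitrarily small positive number.
\end{proof}

\subsection{Construction of asymptotically optimal controls}

\begin{proposition}\label{p:recovery}
Assume $(H_2)$. Let $z$ be a smooth profile and $K'>K$. There are $\mathsf G,\mathsf P>0$ with $\mathsf G+\mathsf P\le K'$ and the following property. For each $\mu>0$ there are compactly supported $u_\ell\in H^2(\om)$ such that, with $d=\mu\ell^5$ and as $\ell\to0$,
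\begin{gather*}
\limsup\ell^{-4}E(u_\ell)\le\tau^2\mathsf G+\mu\mathsf P\int W(z),\\
\limsup d\ell\norm{\nabla u_\ell}^2\le\mathsf P\int|z'|^2,\qquad
\limsup d^3\ell\norm{\Delta u_\ell}^2\le\mathsf P\int|z''|^2 .
\end{gather*}
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1/2)$. In this proof $C$ may depend on $z$, but not on $\delta$, $\mu$ or $\ell$.

\emph{Step 1: localization.} In the open set $\{b\ne0\}\supset\Sigma$, the function $\psi/b$ belongs to $H^4_{loc}$ and vanishes on $\Sigma$. Hence $\Theta=A(\psi/b)$ belongs to $H^2_{loc}$ there, and $\Theta$, $\nabla\Theta$ and $D^2\Theta$ vanish a.e. on $\Sigma$.

Write $\bar e=e(a,\rho)$. To each $x\in\Sigma$ with $0<\rho(x)<1$ we assign a triple $(L,F,Z)$ given by Lemma \ref{l:pattern} for $a(x)$, $\rho(x)$ and $\delta$. To every $x$ we also assign a tolerance $\eta\in(0,\delta)$. It is subject to the smallness conditions stated below, which involve only $\delta$, $z$, the point and its triple. For almost every $x$, all small balls $B$ centered at $x$ satisfy
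\[
\avg_B\big(|\rho-\rho(x)|+|\bar e-\bar e(x)|\big)\le\eta^2
\]
and, if $0<\rho(x)<1$, also
\[
\avg_B\big(1_{\om\setminus\Sigma}+|D^2\Theta|\big)+\sup_B\big(|a-a(x)|+|b-b(x)|+|\phi-\phi(x)|\big)\le\eta^2 .
\]
By Vitali's theorem, finitely many disjoint closed balls $B_i\subset\om$ of this kind cover $\om$ up to a set of measure $\delta$. We denote their centers by $x_i$, put $r_i=\rho(x_i)$, and index the other objects accordingly. All sums below run over the indices with $0<r_i<1$. The numbers
\[
\mathsf G_0=\sum_i\frac{|B_i|}{2L_i^n}\int Z_i^2,\qquad\mathsf P_0=\sum_i\frac{|B_i|}{L_i^n}\Per F_i
\]
satisfy $\mathsf G_0+\mathsf P_0\le K+C\delta$.

\emph{Step 2: insertion of the cells.} For $0<r_i<1$, consider the cubes $Q=x_Q+\ell Q_{L_i}$ of a grid of side $L_i\ell$. Call $Q$ good if $Q\subset B_i$ and
\[
\avg_Q\big(|\rho-r_i|+1_{\om\setminus\Sigma}\big)\le\eta_i .
\]
The good cubes cover $B_i$ up to measure $2\eta_i|B_i|+o(1)$. Let $\Pi_Q$ be the $L^2(Q)$--projection onto the polynomials of degree at most three. On each good cube define
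\[
Z_\ell=b(x_i)\,\ell^2Z_i\Big(\frac{x-x_Q}\ell\Big),\qquad
\rho_\ell=\Pi_Q\rho+\frac{AZ_\ell}b,\qquad
\chi_0=1_{x_Q+\ell F_i}.
\]
Outside the good cubes put $Z_\ell=0$ and $\rho_\ell=\rho$. There we let $\chi_0=1$ on the balls with $r_i=1$, and $\chi_0=0$ elsewhere.

On a good cube $|\Pi_Q\rho-r_i|\le C\eta_i$. Hence $\rho_\ell$ differs from $r_i'((x-x_Q)/\ell)$ by at most $C_i\eta_i+o(1)$, uniformly. Here and below $C_i$ depends on $x_i$ and its triple, but not on the radius of $B_i$. We require $\eta_i$ to be so small that $C_i\eta_i$ is less than $\delta$ and less than the distance from the range of $r_i'$ to $\{0,1\}$. Then, for small $\ell$,
\[
0\le\rho_\ell\le1,\qquad\norm{\rho_\ell-\chi_0}_{L^1}\le C\delta .
\]

\emph{Step 3: rounding.} Apply Lemma \ref{l:round} to $\rho_\ell$ and $\chi_0$ with $h=\delta^{-1/10}\ell$. We obtain $\chi_1$, $\chi_2$ and $\chi$, and
\[
\chi-\rho=\xi_1+\xi_2+AZ_\ell/b .
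\]
Here $\xi_1=\chi-\rho_\ell$ is $h$--balanced, with $\norm{\xi_1}\le C\delta^{1/2}$. The function $\xi_2$ equals $\Pi_Q\rho-\rho$ on the good cubes and zero elsewhere. It is $(\ell\max_iL_i)$--balanced, and $\norm{\xi_2}\to0$ as $\ell\to0$. By Lemma \ref{l:balanced}, for small $\ell$,
\[
\norm{S(b\xi_1+b\xi_2)}\le C\delta^{3/10}\ell^2,\qquad\Big|\int\psi(\xi_1+\xi_2)\Big|\le C\delta^{1/10}\ell^4 .
\]
For the last term we have $SAZ_\ell=Z_\ell$ and $\frac12\norm{Z_\ell}^2\le\tau^2\mathsf G_0\ell^4$. Both $\Theta$ and $\nabla\Theta$ vanish on at least half of each good cube. Applying Poincar\'e's inequality twice, we find
\[
\Big|\int\frac\psi b\,AZ_\ell\Big|=\Big|\int\Theta Z_\ell\Big|\le\sum_iC_i\ell^4\int_{B_i}|D^2\Theta|\le C\delta\ell^4,
\]
where we require again that $C_i\eta_i\le\delta$. Therefore \eqref{eq:Echi} gives
\begin{equation}\label{eq:sharpE}
\limsup\ell^{-4}E(b\chi)\le\tau^2\mathsf G_0+C\delta^{1/10}.
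\end{equation}

\emph{Step 4: smoothing.} Let $\varrho$ be the signed distance to the boundary of $\{\chi_0=1\}$, positive inside, and put $v_0=z(\varrho/d)/\tau$. This boundary consists of copies of the finitely many smooth surfaces $\ell\,\partial F_i$ and of finitely many fixed spheres. As $d/\ell\to0$, the function $v_0$ is smooth for small $\ell$, and $|D^jv_0|\le Cd^{-j}$ for $j\le2$.

The transition layers along the spheres have measure $O(d)=o(d/\ell)$. The other layers form a subset $N_0$ of the good cubes with $|N_0|\le Cd/\ell$. Normal coordinates give
\begin{align*}
\int_{N_0}W(\tau v_0)&\le(\mathsf P_0+o(1))\,\frac d\ell\int W(z),\\
\tau^2\int_{N_0}|\nabla v_0|^2&\le\frac{\mathsf P_0+o(1)}{d\ell}\int|z'|^2,\qquad
\tau^2\int_{N_0}|\Delta v_0|^2\le\frac{\mathsf P_0+o(1)}{d^3\ell}\int|z''|^2 .
\end{align*}
Since $H(x_i,b(x_i)t)=W(\tau t)$, we may require the $\eta_i$ to be so small that $H(x,bv_0)\le W(\tau v_0)+\delta$ and $b^2\le\tau^2+\delta$ in $N_0$.

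Let $v_1,v_2$ be the smoothings \eqref{eq:smooth} of $\chi_1,\chi_2$ at scale $d$, and set
\[
v=v_2+v_0v_1(1-v_2),\qquad u_\ell=bv .
\]
Let $N$ be the union of the two exceptional sets in \eqref{eq:smooth} and of the layers along the spheres. Then $|N|\le C\delta^{1/10}d/\ell$ for small $\ell$. In $N$ we use only that $|D^jv|\le Cd^{-j}$ for $j\le2$. At each point of $N_0\setminus N$, the function $v$ agrees up to second derivatives with $v_0$ or with the constant value of $\chi$ at that point. Outside $N_0\cup N$ we have $v=\chi$, and the derivatives of $v$ vanish.

It follows that $\norm{S(u_\ell-b\chi)}\le Cd/\ell=o(\ell^2)$ and, because $H\ge0$,
\[
\int_\om H(x,u_\ell)\le\int_\om H(x,b\chi)+\frac d\ell\Big(\mathsf P_0\int W(z)+C\delta^{1/10}\Big).
\]
Moreover, $\norm{\nabla u_\ell}\le\norm{b\nabla v}+C$ and $\norm{\Delta u_\ell}\le\norm{b\Delta v}+C/d$. Together with \eqref{eq:sharpE} and $d/\ell=\mu\ell^4$, these estimates prove the three inequalities for $\mathsf G=\mathsf G_0+C\delta^{1/10}$ and $\mathsf P=\mathsf P_0+C\delta^{1/10}$. Finally, $\mathsf G+\mathsf P\le K'$ if $\delta$ is small.
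\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
The first statement follows from the boundedness of $e$, \eqref{eq:epos}, $m>0$ and Theorem \ref{t:rate}.

Let $\eps\to0$ and $\gamma^4\eps\to\infty$, so that $1/\gamma=o(\eps^{1/4})$. Write $X=\eps^{-1/2}(V_{\gamma,\eps}-V+c_1/\gamma)$, and consider a sequence along which $X$ is bounded above. By \eqref{eq:half}, $E_\gamma(u_{\gamma,\eps})\le C\sqrt\eps$. Along a subsequence the limits $G$ and $I$ of Proposition \ref{p:lower} exist. By \eqref{eq:compare} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\liminf X\ge G+I\ge4\big(G(I/3)^3\big)^{1/4}\ge c_2 .
\end{equation}
This proves the lower bound.

Assume now $(H_2)$. Fix $0<R<M^2-M_0^2$, $K'>K$ and a smooth profile $z$. Put $m_0=\int W(z)$ and $m_2=\int|z''|^2$. We use Proposition \ref{p:recovery} with
\[
\mu=\frac{3\tau^2\mathsf G}{\mathsf Pm_0},\qquad\ell=\Lambda\eps^{1/8},\qquad\Lambda^{16}=\frac{\mathsf Pm_2}{\mu^3R}.
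\]
Then $\limsup\eps^2\norm{\Delta u_\ell}^2\le R$ and $\eps\norm{\nabla u_\ell}^2=O(\eps^{1/4})$. Also $\norm{u_\ell}\to M_0$ by \eqref{eq:norm}. Hence $u_\ell\in U_\eps$ for small $\eps$, and \eqref{eq:compare} gives
\[
\limsup X\le4\tau^2\mathsf G\Lambda^4
=4\Big(\frac{\tau^2\,\mathsf G\mathsf P^4\,(m_0/3)^3m_2}R\Big)^{1/4}
\le\frac{4(m_0+m_2)\sqrt\tau\,(K'/5)^{5/4}}{R^{1/4}} .
\]
In the last step we used $\mathsf G(\mathsf P/4)^4\le(K'/5)^5$ and $(m_0/3)^3m_2\le((m_0+m_2)/4)^4$. By mollification, smooth profiles suffice in the definition of $m$. Optimizing over $z$, $K'$ and $R$, we obtain $\limsup X\le c_2$.

Thus $X\to c_2$, and equality holds throughout \eqref{eq:amgm}. This forces $G=c_2/4$ along every subsequence considered there, which is the statement on the states.

We have proved \eqref{eq:expansion} along sequences with $\gamma^4\eps\to\infty$. Along sequences where $\gamma^4\eps$ is bounded, $\sqrt\eps=O(\gamma^{-2})$, and \eqref{eq:expansion} follows from \eqref{eq:rate}.
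\end{proof}

\subsection{The gradient penalization}

The same constructions quantify the effect of the $H_0^1$ penalization used in \cite{itoku}.

\begin{corollary}
Let $V_\eps'=\min_{u\in H_0^1(\om)}\big(J(u)+\eps\norm{\nabla u}^2\big)$ and $m_1=2\int_0^\tau\sqrt W$. Under $(H_s)$ we have $0\le V'_\eps-V\le C\eps^{(2+s)/(6+2s)}$ for small $\eps$. Under $(H_2)$,
\[
\lim_{\eps\to0}\eps^{-2/5}(V_\eps'-V)=\tau^{2/5}m_1^{4/5}K .
\]
\end{corollary}

\begin{proof}
Let $d=\sqrt\eps$. The control built in Proposition \ref{p:upper} from the lengths $\ell$ and $d$ satisfies $E(u)+\eps\norm{\nabla u}^2\le C(\ell^{2+s}+d/\ell)$. The choice $\ell^{3+s}=d$ gives the first claim.

For the second one, define $\ell$ by $d=\mu\ell^5$ with $\mu=\tau^2/m_1$. Then $\tau^2\ell^4=\tau^{2/5}m_1^{4/5}\eps^{2/5}$. The infimum of $\int W(z)+|z'|^2$ over smooth profiles is $m_1$. Proposition \ref{p:recovery} therefore gives $\limsup\ell^{-4}(V'_\eps-V)\le\tau^2K$.

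For the reverse inequality we use Modica's argument \cite{modica}. Let $\Phi_\delta(t)=2\int_0^t1_{[0,\tau]}\sqrt{W_\delta}$. For every $d'>0$,
\[
W_\delta(v)/d'+d'|\nabla v|^2\ge|\nabla\Phi_\delta(v)| .
\]
As $\delta\to0$, $\Phi_\delta$ converges uniformly to a continuous function with values $0$ at $0$ and $m_1$ at $\tau$. By compactness and lower semicontinuity in $BV$, Lemma \ref{l:interface}(ii) holds for this energy with $m_1$ in place of $m$. Hence \eqref{eq:blow} remains true if in \eqref{eq:density} we replace $m$ by $m_1$ and $d^3|D^2u_k|^2$ by $d|\nabla u_k|^2$. For $\gamma=\infty$ the integral of the new density over $\om$ is $(E(u_k)+\eps\norm{\nabla u_k}^2)/(\tau^2\ell^4)$. Its lower limit is at least $K$, as before.
\end{proof}

\section{Conclusions}

The regularized problems of \cite{merino} approximate the problem posed in $L^2(\om)$ for arbitrary data, provided that $M>M_0$ and the smoothing parameter tends to zero. The Huber regularization lowers the optimal value by $c_1/\gamma$ to first order. The compactness constraint raises it by at most $C\eps^{\kappa(s)}$, and this exponent cannot be improved. Under $(H_2)$, the original problem has a solution exactly when the cost of the constraint is $o(\sqrt\eps)$.

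The constants $m$ and $e(a,r)$ are given by variational problems, and we have no closed formulas for them. For $s<2$, our upper and lower bounds differ by a logarithmic factor. Box constraints and nonlinear state equations have not been treated here.

\end{document}
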